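\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ec}{\mathcal{E}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}

\title{On the Training Time of Hyperbolic Neurons:\\ Curvature Removes the Information-Exponent Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expansive hyperbolic convolutional networks have been reported to train in fewer iterations than Euclidean ones, to train faster on more hyperbolic data, and to deteriorate when the curvature is too large. We prove all three effects for the neuron that an expansive hyperbolic layer creates in a zero-padded coordinate. The inputs follow the heat kernel of $d$-dimensional hyperbolic space, and the label depends on an unknown Busemann function through an arbitrary link. At curvature zero this is the Gaussian single-index model, where stochastic gradient descent (SGD) needs about $d^{k-1}$ steps for a link of information exponent $k\ge2$. We give one formula for the training time in terms of the curvature of the data and the curvature of the neuron, with a lower bound valid for all step sizes and a matching upper bound, up to $d^{o(1)}$, wherever curvature gives a polynomial gain. On flat data, the best curvature reduces the time to $d^{k/2}$. When both curvatures equal $-1/d$, the time is $d^{1+o(1)}$ for every link, while a Euclidean neuron on the same data still needs $d^{k-1-o(1)}$ steps. Consequently, negative curvature yields consistency for all links at nearly linear sample size. In flat space, no polynomial sample size suffices for all links, even for general efficient statistical query algorithms.
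\end{abstract}

\section{Introduction}
A layer with expansive convolution turns $v\in\rr^d$ into the longer vector
\begin{align*}
(\mathbf a\ast v)_j=\sum_{i=1}^d a_{j-i}v_i,\qquad j=1,\dots,d+s,
\end{align*}
where the filter $\mathbf a$ is supported on $\{0,\dots,s\}$. It then adds a bias and applies the ReLU. Networks made of such layers are universal approximators \cite{zhou} and are universally consistent \cite{lin}. Ghosh, Bose and Das \cite{source} transferred this architecture to the Poincar\'e disc of curvature $-c$, where a layer becomes
\begin{equation}\label{eq:layer}
h\longmapsto\relu\big(\exp_0^c(\mathbf a\ast\log_0^c h)\oplus_c b\big),
\end{equation}
and they studied the universal consistency of the resulting network.

Since the flat network is already consistent, the case for curvature has to rest on something else. In \cite{source} it rests on speed. Three effects are reported there: the hyperbolic network needs fewer training iterations, data with stronger hyperbolicity are learned faster, and very large curvature degrades performance. The theoretical support offered is a bound on the gap between empirical and generalization errors. Such a bound does not involve the optimizer, so it leaves open whether curvature reduces the number of iterations, and by how much.

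We answer this question for single-index regression, the standard setting in which the training time of a Euclidean neuron is known sharply \cite{bagj}. Our starting point is a feature of \eqref{eq:layer} that has no flat counterpart. In Euclidean space, a zero-padded coordinate that the filter does not reach holds only its bias. After M\"obius addition, it holds a function of the entire input, which is a horospherical neuron whose weight vector is the bias. We analyze the training of this one neuron. The joint training of all layers of a deep network is not covered.

\vspace{5pt}\noindent
\textbf{Contribution} Our results are as follows.
\begin{itemize}
\item We formulate a single-index model on hyperbolic space in which the index is exactly standard normal at every curvature. The same link can therefore be compared across geometries.
\item We determine the polynomial order of the training time of online SGD as a function of two curvatures, that of the data and that of the neuron (Theorem \ref{thm:main}). The formula exhibits the three reported effects. The lower bound allows arbitrary adaptive step sizes.
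\item We prove a dichotomy (Corollary \ref{cor:cons}). If both curvatures have size at least $d^{-1-o(1)}$, then nearly linearly many steps suffice for every link, and the risk converges to the Bayes risk. Otherwise, no polynomial number of steps suffices for all links.
\end{itemize}
The proofs are collected in the Appendix.

\section{A Motivating Example}
\noindent
\textbf{Setup} Let the label be the Hermite polynomial $\He_k(z)$, $k\ge2$, of a hidden index $z$. In flat space, $z$ is a linear function of a Gaussian input. In a space of curvature $-c_*$, the input is a Brownian particle at time one, and $z$ is its centered level in a hierarchy whose root is an unknown point at infinity. Table \ref{tab:corners} lists the number of SGD steps needed to find the hidden direction.

\begin{table}[!ht]
\centering
\caption{Training times from Theorem \ref{thm:main}, up to factors $d^{o(1)}$.}
\label{tab:corners}
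\begin{tabular}{lcc}
\toprule
 & Euclidean neuron ($c=0$) & Hyperbolic neuron ($c=1/d$)\\
\midrule
Flat data ($c_*=0$) & $d^{k-1}$ & $d^{k/2}$\\
Curved data ($c_*=1/d$) & at least $d^{k-1}$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Observation} The last entry has the following informal explanation. In flat space, a randomly initialized neuron has correlation of order $d^{-1/2}$ with the index, and the loss sees only the $k$-th power of this correlation. In hyperbolic space, the geodesics from a typical input to two unrelated ideal points both begin by heading back toward the center. If the two points are seen from the center at an angle with cosine $m$, then the particle sees them at time $t$ at an angle with cosine close to $1-(1-m)e^{-c_*dt}$. For $c_*=1/d$ and $m=0$, the average over $t\in[0,1]$ is $1/e$. Thus a neuron that knows nothing about the root already has constant correlation with the index.

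\section{Related Works}
\subsection*{Advantages of Hyperbolic Networks}
The M\"obius layers in \eqref{eq:layer} go back to \cite{ganea}, and neurons built from horospheres are studied in \cite{sonoda}. Provable advantages over Euclidean models have mostly concerned representation. Trees embed with low distortion \cite{sarkar}, and hyperbolic networks can compute such embeddings \cite{kratsios}. Rawal and Vishwanath \cite{rawal} derive a separation in sample complexity on hierarchies under Lipschitz constraints. These results do not address gradient training.

\subsection*{Optimization in Negative Curvature}
For geodesically convex objectives, negative curvature obstructs acceleration \cite{hamilton,criscitiello}. For horospherically convex objectives it can help \cite{han}. Our objective is stochastic and nonconvex, and its difficulty comes from a nearly flat region around the initialization.

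\subsection*{Single-Index Models in Flat Space}
Ben Arous, Gheissari and Jagannath \cite{bagj} introduced the information exponent and proved the rate $d^{k-1}$ for online SGD. We use their method of tracking the overlap through its drift and its martingale part. Barzilai and Shamir \cite{barzilai} prove lower bounds for unprojected SGD, and our nondegeneracy assumption plays the role of their gradient condition number. The order $d^{k/2}$ is the limit for correlational queries \cite{dls}, and it is attained by explicitly smoothing the loss \cite{smoothing}. For general statistical queries, $k$ is replaced by the generative exponent, which can still be arbitrarily large \cite{dplb}; a gradient-based method matching this bound is given in \cite{chen}.

The closest work is that of Joshi, Koubbi, Misiakiewicz and Srebro \cite{joshi}, who show that the optimal running time requires the use of the norm of the input. Our gain on flat data is an instance of their mechanism. Random shifts of the input \cite{cornacchia} and covariance spikes aligned with the target \cite{mousavi} are also known to lower the complexity. Our gain on curved data has a similar flavor, but it needs neither a perturbation of the problem nor any information about the target in the input law, which is rotation invariant.

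\section{Preliminaries}
\noindent
\textbf{Poincar\'e Disc} For $c>0$, the ball $\mathbb D_c^d=\{h\in\rr^d:c|h|^2<1\}$ with length element $2|dh|/(1-c|h|^2)$ has curvature $-c$. Its M\"obius addition and exponential map are
\begin{align*}
h\oplus_c b=\frac{(1+2c\ip hb+c|b|^2)h+(1-c|h|^2)b}{1+2c\ip hb+c^2|h|^2|b|^2},\qquad
\exp_0^c(v)=\tanh(\sqrt c|v|)\frac{v}{\sqrt c|v|},
\end{align*}
and $\log_0^c$ is the inverse of $\exp_0^c$. We describe $h$ by its normal coordinates $x=2\log_0^c h$, so that $|x|$ is its distance from the origin.

\vspace{5pt}\noindent
\textbf{Busemann Functions} For a unit vector $w$, let
\begin{equation}\label{eq:N}
N_w^c(x)=\frac1{\sqrt c}\log\Big(\cosh(\sqrt c|x|)+\sinh(\sqrt c|x|)\frac{\ip wx}{|x|}\Big),\qquad N^0_w(x)=\ip wx .
\end{equation}
This is the Busemann function of the ideal point in direction $-w$. Throughout, a formula at curvature zero is understood as its limit.

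\vspace{5pt}\noindent
\textbf{Hermite Polynomials} The monic Hermite polynomials $\He_j$ form an orthogonal basis of $L^2$ of the standard normal law, with $\ee\He_j(z)^2=j!$. For smooth compactly supported $q$ and $j\ge k$,
\begin{equation}\label{eq:ibp}
\ee[\He_j(z)q(z)]=\ee[\He_{j-k}(z)q^{(k)}(z)].
\end{equation}

\vspace{5pt}\noindent
\textbf{Asymptotic Notation} We let $d\to\infty$ and put
\begin{align*}
\ell=\log d,\qquad \lambda=e^{-\sqrt{\log d}}.
\end{align*}
Thus $\lambda=d^{-o(1)}$, and $\lambda\ell^C\to0$ for every $C$. The symbol $\tO$ hides powers of $\ell$. A quantity is \emph{negligible} if it is $O(d^{-n})$ for every $n$. Implicit constants may depend on the link, on orders of derivatives and on bounds for the activation. They do not depend on $d$, the curvatures or the weights.

\section{Proposed Method}
We first identify the neuron inside \eqref{eq:layer}. Take $h=\exp_0^c(x/2)$ and the filter $(1,0)$, so that the convolution returns $(h,0)\in\mathbb D_c^{d+1}$. If $b_{d+1}>0$, then the last coordinate of $(h,0)\oplus_c b$ is positive and passes through the ReLU unchanged. As $b$ tends to the ideal point $(w,0)/\sqrt c$,
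\begin{align*}
\frac{[(h,0)\oplus_c b]_{d+1}}{b_{d+1}}\longrightarrow\frac{1-c|h|^2}{|w+\sqrt c\,h|^2}=\exp\big(-\sqrt c\,N^c_w(x)\big).
\end{align*}
Training $w$ in $N_w^c$ therefore amounts to training the direction of the M\"obius bias.

The data and the neuron may have different curvatures. These may depend on $d$, and we always assume
\begin{align*}
0\le c_*\le d^{-1},\qquad 0\le c\le d^{-1/2}.
\end{align*}

\begin{definition}{\bf Hyperbolic Single-Index Model}
Let $x$ be the normal coordinates, at time one, of Brownian motion on $\mathbb D^d_{c_*}$ started at the origin and generated by half the Laplacian. For $c_*=0$, let $x\sim\mathcal N(0,I_d)$. For an unknown unit vector $w_*$, define
\begin{align*}
z_w=N_w^{c_*}(x)-\tfrac12(d-1)\sqrt{c_*},\qquad z=z_{w_*}.
\end{align*}
The real label $y$ depends on $x$ only through $z$. The law of $(z,y)$, called the link, does not depend on $d$, and $y$ has finite moments of all orders.
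\end{definition}

Lemma \ref{lem:data} shows that $z$ is standard normal. We write $f(z)=\ee[y\mid z]=\sum_jf_j\He_j(z)$. When $f$ is not constant, its \emph{information exponent} $k$ is the least $j\ge1$ with $f_j\ne0$. The same lemma shows that $|x|^2$ concentrates around
\begin{align*}
S_0=c_*^{-1}\arcosh^2\big(e^{c_*(d-1)/2}\big)\asymp d .
\end{align*}
A curvature of size $1/d$ is thus the one whose radius of curvature is comparable to the radius of the data.

\begin{definition}{\bf Online SGD}\label{def:sgd}
The centered neuron is $u_w(x)=N_w^c(x)-c^{-1/2}\log\cosh\sqrt{cS_0}$. Given an activation $\sigma$, a uniformly random unit vector $w_0$ and independent samples $(x_t,y_t)$, set
\begin{align*}
w_{t+1}=\frac{w_t-\eta_tg_t}{|w_t-\eta_tg_t|},
\end{align*}
where $g_t$ is the spherical gradient of $w\mapsto(\sigma(u_w(x_t))-y_t)^2$ at $w_t$. The step size $\eta_t\ge0$ may depend on $w_0$ and on the earlier samples.
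\end{definition}

\begin{remark}
The risk $\ec(q)=\ee(q(x)-y)^2$ is the hyperbolic generalization error of \cite{source} for the label $\exp_0^c(y)\in\mathbb D^1_c$. Its minimizer is $f_\rho(x)=f(z)$. At every curvature, the neuron has one weight vector and a step costs $O(d)$ operations.
\end{remark}

Four scales govern the dynamics:
\begin{equation}\label{eq:scales}
\alpha=\frac{\tanh\sqrt{cS_0}}{\sqrt{cS_0}},\qquad \beta=\tfrac12\alpha\sqrt c,\qquad \kappa=\beta d\sqrt{c_*},\qquad \delta=d^{-1/2}+\sqrt\beta+\kappa .
\end{equation}
Here $\alpha$ and $\beta$ are the sensitivities of the neuron to $\ip wx$ and to $|x|^2$. With $\bar c=\min(c,1/d)$,
\begin{align*}
\alpha\asymp(1+cd)^{-1/2},\qquad \beta\asymp\bar c^{\,1/2},\qquad \delta\asymp d^{-1/2}+\bar c^{\,1/4}+d\sqrt{\bar c\,c_*}.
\end{align*}

\begin{definition}{\bf Training Procedure}\label{def:proc}
Given a budget $T$, run online SGD for $T$ steps with $\eta_t=1/(\alpha\sqrt{Td})$. Do so four times, with starting points $\pm w_0$ and activations $\pm\sigma_\lambda$, where $\sigma_\lambda$ is the logistic function
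\begin{align*}
\sigma_\lambda(u)=\frac{\lambda e^{\lambda u}}{1+\lambda e^{\lambda u}} .
\end{align*}
To obtain a predictor, put $M=\lceil\ell\rceil$ and let $\pi_M$ be truncation to $[-M,M]$. On $d$ new samples, fit $\pi_My$ by least squares in the span of $1$ and the functions $\relu(z_w-j/M)$. Here $j$ ranges over the integers with $|j|\le M^2$, and $w$ over the four final weights and their negatives. The estimator $\hat f$ is $\pi_M$ applied to this fit.
\end{definition}

The procedure uses neither the link nor its exponent.

\section{Theoretical Analyses}
Define the \emph{training time}
\begin{equation}\label{eq:tau}
\tau=\frac d{\gamma^2},\qquad \gamma=(\alpha+\delta)\,\delta^{\max(k,2)-2}.
\end{equation}
An activation $\sigma$, which may depend on $d$, is \emph{admissible} if $\sigma$ and each of its derivatives are bounded uniformly in $d$, and
\begin{equation}\label{eq:nondeg}
\inf_{|w|=1}\ee\big[(\sigma(u_w)-y)^2\sigma'(u_w)^2\big]\ge d^{-o(1)}.
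\end{equation}
If the conditional variance of $y$ is bounded below, \eqref{eq:nondeg} holds whenever $\ee\sigma'(u_w)^2\ge d^{-o(1)}$. The activations $\pm\sigma_\lambda$ are admissible for every nonconstant $f$; see \eqref{eq:logistic}.

\begin{theorem}\label{thm:main}
Fix a link with information exponent $k$ and a number $\iota\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $c_*\le d^{-1-\iota}$ or $c\ge d^{-2+\iota}$. If $T\ge d^{\iota}\tau$, then with probability $1-o(1)$ one of the four runs in Definition \ref{def:proc} satisfies
\[|\ip{w_T}{w_*}|\ge1-2\ell^{-3}.\]
\item[(ii)] Suppose that $k\ge2$ and $T\le d^{-\iota}\tau$. For every admissible activation and every choice of step sizes, with probability $1-o(1)$,
\[\max_{t\le T}|\ip{w_t}{w_*}|\le3d^{-\iota/(4k)}.\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:regimes}
Let $k\ge3$. On flat data ($c_*=0$), and in matched geometry ($c_*=c$), formula \eqref{eq:tau} gives respectively
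\begin{align*}
\tau\asymp\begin{cases}d^{k-1},&c\le d^{-2},\\ d\,c^{-(k-2)/2},&d^{-2}\le c\le d^{-1},\\ c\,d^{k/2+1},&d^{-1}\le c\le d^{-1/2},\end{cases}
\qquad
\tau\asymp\begin{cases}d^{k-1},&c\le d^{-2},\\ d\,c^{-(k-2)/2},&d^{-2}\le c\le d^{-4/3},\\ d\,(cd)^{-2(k-2)},&d^{-4/3}\le c\le d^{-1}.\end{cases}
\end{align*}
The side condition in (i) excludes only an essentially flat neuron on fully curved data. There we prove the lower bound $d^{k-1-o(1)}$ but no matching upper bound.
\end{remark}

\begin{corollary}\label{cor:cons}
\begin{enumerate}
\item[(a)] Suppose that $\min(c,c_*)=d^{-1-o(1)}$. Fix $\iota\in(0,1)$ and take $T=\lceil d^{1+\iota}\rceil$. Then for every link, $\ec(\hat f)-\ec(f_\rho)\to0$ in probability. If $f$ is not constant, one of the four runs also has $|\ip{w_T}{w_*}|\to1$ in probability.
\item[(b)] Otherwise, for every $K$ there is a polynomial link such that, along a subsequence of dimensions, $\max_{t\le d^K}|\ip{w_t}{w_*}|\to0$ in probability for every admissible activation and all step sizes.
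\end{enumerate}
\end{corollary}

\begin{remark}
In flat space the obstruction is not specific to SGD. For every $k$ there is a smooth bounded link for which any algorithm that recovers $w_*$ from polynomially many queries to the oracle $\mathrm{VSTAT}(n)$ needs $n\gtrsim d^{k/2}$ \cite{dplb}. By Corollary \ref{cor:cons}, the same links are learned from $d^{1+o(1)}$ samples at curvature $-1/d$. The polynomial computational-statistical gap of single-index regression therefore disappears.
\end{remark}

The proof of Theorem \ref{thm:main} rests on three lemmas. The first provides a way to vary the index while the remaining randomness stays fixed. Put $\varepsilon=\sqrt{c_*}$. For a unit vector $e\perp w_*$, write $x_\parallel=\ip x{w_*}$, $x_\perp=\ip xe$ and $S=|x|^2$.

\begin{lemma}\label{lem:data}
The index $z$ is standard normal, and $x$ is a function of $z$ and of an independent random element $\omega$, smooth in $z$. Each moment of $|x|$ is at most polynomial in $d$. For every $e$, there is an event $\Omega=\{|z|\le\ell\}\cap\{\omega\in\Omega'\}$, whose complement has negligible probability, on which
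\begin{align*}
&x_\parallel=O(\ell),\qquad \partial_zx_\parallel=a_1+O(\varepsilon\ell),\qquad \partial_z^jx_\parallel=O(\varepsilon^{j-1})\quad(j\ge2),\\
&\partial_z^jx_\perp=O(\varepsilon^j\ell)\quad(j\ge0),\qquad S=S_0+O(\sqrt d\,\ell),\\
&\partial_zS=a_2d\varepsilon+O(\ell),\qquad \partial_z^2S=a_3+O(\varepsilon\ell),\qquad \partial_z^jS=O(\varepsilon^{j-2})\quad(j\ge3).
\end{align*}
The deterministic numbers $a_1,a_2,a_3$ lie between two positive absolute constants.
\end{lemma}

The next lemma transfers these estimates to the neuron. Write
\begin{align*}
w=mw_*+\sqrt{1-m^2}\,e,\qquad p=\ip wx=mx_\parallel+\sqrt{1-m^2}\,x_\perp .
\end{align*}
Then $u=u_w(x)$ is a function of $(p,S)$, and hence of $(m,z,\omega)$. Set
\begin{align*}
m_-=\frac1{\ell\sqrt d},\quad m_+=1-\ell^{-3},\quad \mu=a_1\alpha m+a_2\kappa,\quad \Delta=\alpha|m|+\delta,\quad \vartheta=\frac\varepsilon\delta+d^{-1/4}.
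\end{align*}
Both $\Delta$ and $\vartheta$ are $O(1)$.

\begin{lemma}\label{lem:neuron}
On $\Omega$ we have $u=O(\ell)$ and $\partial_pu=(1+o(1))\alpha$. If $|m|\le m_+$, then on $\Omega$ we also have $\partial_mu,\partial_m^2u=\tO(\alpha)$ and, for $j\ge1$,
\begin{align*}
\partial_z^ju&=\mu\one_{j=1}+a_3\beta\one_{j=2}+\tO(\vartheta\Delta^j),\\
\partial_z^j\partial_mu&=a_1\alpha\one_{j=1}+\tO(\vartheta\alpha\Delta^{j-1}),\\
\partial_z^j\partial_m^2u&=\tO\big(\vartheta(\alpha^2+\alpha\Delta^2)\Delta^{j-2}\big).
\end{align*}
\end{lemma}

By rotation invariance, the law of $u_w$ does not depend on $w$. Hence the risk of $\sigma(u_w)$ equals a constant minus $2\gc(m)$, where
\begin{align*}
\gc(m)=\ee\big[(f(z)-f_0)\sigma(u_w)\big].
\end{align*}
The last lemma describes this landscape.

\begin{lemma}\label{lem:land}
\begin{enumerate}
\item[(a)] For admissible $\sigma$ and $|m|\le m_+$, we have $\gc'(m)=\tO(\alpha\Delta^{k-1})$.
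\item[(b)] Assume the side condition of Theorem \ref{thm:main}(i), and let $\sigma=\sgn(f_k)\sigma_\lambda$. For each large $d$ there is a sign $\varsigma\in\{-1,1\}$ such that
\[\varsigma\,\gc'(m)\ge\lambda^{k+2}\alpha\gamma|m|\qquad\text{whenever } m_-\le\varsigma m\le m_+ .\]
\end{enumerate}
\end{lemma}

\begin{remark}
The proof shows that the derivatives of $\gc$ behave, up to a common factor, like those of
\begin{align*}
\ee_{Z\sim\mathcal N(0,1)}\Big(\lambda(a_1\alpha m+a_2\kappa)+\sqrt{a_3\lambda\beta}\,Z\Big)^k .
\end{align*}
Curvature changes the flat landscape $m^k$ in three ways. It smooths the landscape through $\beta$, which is the effect produced by hand in \cite{smoothing}. It moves the degenerate point away from the initialization through $\kappa$, and this requires both the data and the neuron to be curved. Beyond $c=1/d$ these two benefits saturate, while $\alpha$ keeps decreasing.
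\end{remark}

\section{Comparison with Reported Experiments}
We have run no new experiments. Those of \cite{source} keep a dataset fixed and vary the curvature of the network. Performance first improves and then deteriorates, even on synthetic inputs drawn from a cube, which have no hierarchy. The first formula in Remark \ref{rem:regimes} has this shape, with its optimum at $c\asymp1/\ee|x|^2$. It shows that faster hyperbolic training is not by itself evidence of hierarchical data. The term $\kappa$ shows that curved data can bring a much larger gain. The comparison is qualitative, since those experiments use several layers and moderate dimensions.

\section{Conclusion \& Future Works}
For the neuron created by an expansive hyperbolic layer, curvature changes the exponent of the training time. On flat data it brings ordinary online SGD from $d^{k-1}$ to $d^{k/2}$ steps. On curved data it removes the dependence of the exponent on the link altogether. Two extensions remain open. Our lower bound concerns a single neuron and does not exclude a wide Euclidean network that first learns $|x|^2$. Also, for labels that depend on several Busemann functions, the shifts $\kappa$ can cancel, and it would be useful to characterize the links for which the gain survives.

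\appendix[Proofs]

\noindent
\textbf{Lemma \ref{lem:data}} (the input as a function of the index).
\begin{proof}
If $c_*=0$, write $x=zw_*+G$ with $G$ standard Gaussian in $w_*^\perp$. The claims hold with $a_1=a_2=1$ and $a_3=2$. Now let $c_*>0$ and put $\nu=c_*(d-1)\le1$. Note that $\nu\le\sqrt\nu\le\varepsilon\sqrt d$.

Use the half-space model $\{(H,\zeta):H>0,\ \zeta\in w_*^\perp\}$ with metric $(dH^2+|d\zeta|^2)/(c_*H^2)$. Place the origin at $(1,0)$ and the ideal point $-w_*$ at infinity. Brownian motion has the classical representation \cite{yor}
\begin{align*}
H_t=e^{-\varepsilon W_t-\nu t/2},\qquad \zeta_t=\varepsilon\int_0^tH_s\,dW'_s,
\end{align*}
where $W$ and $W'$ are independent standard Brownian motions in $\rr$ and $w_*^\perp$. The Busemann function is $-\varepsilon^{-1}\log H$, so $z=W_1$. Write $W_t=tz+B_t$, where the bridge $B$ is independent of $z$. Conditioning on $W$ gives $\zeta_1=\varepsilon\sqrt A\,G$, where $A=\int_0^1H_t^2dt$ and $G$ is a standard Gaussian vector independent of $W$. Let $\omega=(B,G)$ and
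\begin{align*}
\theta=\varepsilon z+\frac\nu2,\qquad \Gamma=\frac{|G|^2}{d-1},\qquad K(\theta)=\Gamma\int_0^1e^{(1-2t)\theta-2\varepsilon B_t}dt .
\end{align*}
The hyperboloid coordinates of $(H_1,\zeta_1)$ are $\zeta_1/H_1$ together with
\begin{align*}
X_0=\frac{1+H_1^2+|\zeta_1|^2}{2H_1}=\cosh\theta+\frac\nu2K,\qquad
X_1=\frac{1-H_1^2-|\zeta_1|^2}{2H_1}=\sinh\theta-\frac\nu2K .
\end{align*}
The function $F=\arcosh^2$ is smooth on $[1,\infty)$, with $F'(\cosh r)=2r/\sinh r$. In terms of $F$,
\begin{equation}\label{eq:coords}
S=\varepsilon^{-2}F(X_0),\qquad x=\tfrac12F'(X_0)\big(\varepsilon^{-1}X_1w_*+e^\theta\sqrt A\,G\big).
\end{equation}
Since $F'\le2$, this gives $|x|\le C(\sqrt d+|z|+|G|^2)\exp(C\sup_{t\le1}|W_t|)$, which proves the moment bound.

Let $\Omega'$ be the set where $\sup_t|B_t|\le\ell$, $|\ip Ge|\le\ell$ and $|\Gamma-1|\le\ell/\sqrt d$. The complement of $\Omega$ has probability at most $Ce^{-\ell^2/C}$. Let a bar denote the value at $B=0$ and $\Gamma=1$, so that $\bar K=\sinh\theta/\theta$. On $\Omega$, for each $j\ge0$,
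\begin{align*}
\nu\big(K^{(j)}-\bar K^{(j)}\big)=O(\nu\ell/\sqrt d)=O(\varepsilon\ell).
\end{align*}
Hence $X_0$, $X_1$ and their $\theta$-derivatives are within $O(\varepsilon\ell)$ of the barred values at $\theta=\nu/2$. These values satisfy
\begin{align*}
\bar X_0=e^{\nu/2},\qquad \bar X_1=0,\qquad \bar X_1'=\bar K\in[1,2],\qquad \bar X_0'=e^{\nu/2}-\bar K\in[\nu/2,\nu],\qquad \bar X_0''\ge1 .
\end{align*}
All $\theta$-derivatives of $e^\theta\sqrt A$ are also bounded on $\Omega$. Since $\partial_z=\varepsilon\partial_\theta$, differentiating \eqref{eq:coords} proves the claims on $x_\parallel$, on $x_\perp$ and on the derivatives of $S$, with
\begin{align*}
a_1=\tfrac12F'\bar K,\qquad a_2=\frac{F'\bar X_0'}{c_*d},\qquad a_3=F'\bar X_0''+F''(\bar X_0')^2 .
\end{align*}
Here $F'$ and $F''$ are evaluated at $\cosh r=e^{\nu/2}$. We have $F'\ge2/\cosh r\ge1$. Also $-F''=2(r\cosh r-\sinh r)/\sinh^3r\le2/3$, because $\int_0^rt\sinh t\,dt\le\int_0^r\sinh^2t\cosh t\,dt$. Thus $a_3\ge1/3$, and all three numbers are of order one.

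Finally, on $\Omega$,
\begin{align*}
X_0-e^{\nu/2}=O\big(\nu\varepsilon\ell+\varepsilon^2\ell^2+\nu\ell/\sqrt d\big)=O(\varepsilon^2\sqrt d\,\ell),
\end{align*}
which gives $S=S_0+O(\sqrt d\,\ell)$.
\end{proof}

\noindent
\textbf{Lemma \ref{lem:neuron}} (derivatives of the neuron).
\begin{proof}
Put $P=\alpha p$ and $Q=\beta(S-S_0)$. Both are $O(\ell)$ on $\Omega$. We claim that
\begin{equation}\label{eq:R}
u=P+Q+R(P,Q),
\end{equation}
where $R(0,0)=0$ and every partial derivative of $R$ of positive order is $\tO(d^{-1/4})$ for $P,Q=O(\ell)$. For $c=0$ we have $R=0$. For $c>0$, let $g(s)=\tanh\sqrt s/\sqrt s$. This function is smooth on $[0,\infty)$, with $g(s)\asymp(1+s)^{-1/2}$ and $g^{(j)}(s)=O((1+s)^{-1/2-j})$. Since $\beta^2\asymp c/(1+cd)$, the function $\tilde g(Q)=g(cS)/\alpha$ satisfies $\tilde g(0)=1$ and $\tilde g^{(j)}=O(\beta^j)$. By \eqref{eq:N},
\begin{align*}
u=\int_0^Q\tilde g(q)\,dq+\frac1{\sqrt c}\log\big(1+\sqrt c\,P\,\tilde g(Q)\big).
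\end{align*}
The claim follows from $\beta\le\sqrt c\le d^{-1/4}$. It gives the first two assertions of the lemma.

We have $\varepsilon\le\vartheta\Delta$, $\beta\le\Delta^2$ and $\beta=O(\vartheta\Delta)$. Lemma \ref{lem:data} therefore gives, for $j\ge1$,
\begin{align*}
\partial_z^jP=a_1\alpha m\one_{j=1}+\tO(\vartheta\Delta^j),\qquad
\partial_z^jQ=a_2\kappa\one_{j=1}+a_3\beta\one_{j=2}+\tO(\vartheta\Delta^j).
\end{align*}
By the chain rule, the $j$-th $z$-derivative of $R$, or of any partial derivative of $R$, is $\tO(\vartheta\Delta^j)$. This proves the formula for $\partial_z^ju$.

Next, let $p_m=x_\parallel-m(1-m^2)^{-1/2}x_\perp$ and $p_{mm}=-(1-m^2)^{-3/2}x_\perp$ be the $m$-derivatives of $p$. For $|m|\le m_+$ both are $\tO(1)$, and for $j\ge1$,
\begin{align*}
\partial_z^jp_m=a_1\one_{j=1}+\tO(\vartheta\Delta^{j-1}),\qquad \partial_z^jp_{mm}=\tO(\vartheta\Delta^j).
\end{align*}
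The remaining claims follow by applying the Leibniz rule to
\begin{equation*}
\partial_mu=\alpha(1+R_P)p_m,\qquad \partial_m^2u=\alpha^2R_{PP}\,p_m^2+\alpha(1+R_P)p_{mm}.\qedhere
\end{equation*}
\end{proof}

We record two facts for later use. First, for every $x\neq0$,
\begin{equation}\label{eq:global}
|\partial_pu|\le\big(1-|p|/|x|\big)^{-1},\qquad |\partial_p^2u|=\sqrt c\,(\partial_pu)^2 .
\end{equation}
Since $x/|x|$ is uniform on the sphere, each fixed moment of these quantities is bounded for large $d$. Together with the moment bounds on $|x|$ and $y$, H\"older's inequality shows that the complement of $\Omega$ contributes negligibly to the expectations below. Second, $\lambda u=o(1)$ on $\Omega$. Hence, uniformly on $\Omega$,
\begin{equation}\label{eq:logistic}
\sigma_\lambda^{(n)}(u)=(1+o(1))\lambda^{n+1}\qquad\text{for each }n\ge0 .
\end{equation}
In particular, the expectation in \eqref{eq:nondeg} equals $\lambda^4(\ee y^2+o(1))$ for $\sigma=\pm\sigma_\lambda$.

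\vspace{5pt}\noindent
\textbf{Lemma \ref{lem:land}} (the landscape).
\begin{proof}
Let $\tilde f=\sum_{j\ge k}f_j\He_{j-k}$. Then $\|\tilde f\|_2\le\|f\|_2$ and $\ee\tilde f=f_k$. For $i\in\{1,2\}$ and $|m|\le m_+$, the $L^4$ norm of $\partial_m^i\sigma(u)$ is at most polynomial in $d$, by \eqref{eq:global}. We may thus differentiate $\gc$ under the expectation.

Multiply the resulting integrand by $\one_{\omega\in\Omega'}\chi(z/\ell)$, where $\chi$ is a smooth cutoff equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. The change is negligible. Now apply \eqref{eq:ibp} for fixed $\omega$. Derivatives of the cutoff vanish unless $|z|\ge\ell/2$, so by Lemma \ref{lem:neuron} their contribution is negligible too. Hence, up to a negligible error,
\begin{equation}\label{eq:G}
\gc^{(i)}(m)=\ee\big[\one_\Omega\,\tilde f(z)\,\partial_z^k\partial_m^i\sigma(u)\big].
\end{equation}
By the Fa\`a di Bruno formula,
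\begin{equation}\label{eq:faa}
\partial_z^k\partial_m^i\sigma(u)=\sum_\pi\sigma^{(|\pi|)}(u)\prod_{J\in\pi}\partial_Ju,
\end{equation}
where $\pi$ ranges over the partitions of the $k+i$ differentiations into blocks.

For (a), take $i=1$. By Lemma \ref{lem:neuron}, a block with $j$ copies of $z$ contributes $\tO(\alpha\Delta^{j-1})$ if it contains $m$, and $\tO(\Delta^j)$ if it does not. Every product is therefore $\tO(\alpha\Delta^{k-1})$.

For (b), the side condition gives $\varepsilon/\delta\le\min(\varepsilon\sqrt d,1/(\beta d))=O(d^{-\iota/2})$. So $\vartheta\le d^{-\iota/5}$ for large $d$. Define
\begin{align*}
\Lambda=\lambda(\alpha|m|+\kappa)+\sqrt{\lambda\beta},\qquad U_n=\ee_{Z\sim\mathcal N(0,1)}\big(\lambda\mu+\sqrt{a_3\lambda\beta}\,Z\big)^n .
\end{align*}
Either $\alpha\asymp1$ or $\sqrt\beta\asymp d^{-1/4}$, and therefore
\begin{equation}\label{eq:Lambda}
\Lambda\gtrsim\lambda\Delta/\ell\qquad\text{for }|m|\ge m_- .
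\end{equation}
Call the parameters \emph{exceptional} if $k$ is even and $\lambda\kappa<\sqrt{\lambda\beta}$ or $\beta=0$. We take $i=2$ in the exceptional case and $i=1$ otherwise. The bound $c\le d^{-1/2}$ implies $\sqrt\beta\lesssim\alpha$. In the exceptional case it follows that
\begin{equation}\label{eq:exc}
\alpha+\delta\lesssim\alpha/\sqrt\lambda,\qquad \Lambda^2/(\lambda\alpha)\lesssim\lambda+d^{-1/4}.
\end{equation}

Insert Lemma \ref{lem:neuron} and \eqref{eq:logistic} into \eqref{eq:faa}, and divide by $\lambda(a_1\lambda\alpha)^i$. Three kinds of terms appear.
\begin{itemize}
\item Terms with a factor $\vartheta$ are $O(d^{-\iota/6}\Delta^{k-i})$. For $i=2$ this uses the first bound in \eqref{eq:exc}.
\item Among the other terms, those with a block $\{m\}$ are $\tO(\Lambda^{k-i+1})$, and those with a block $\{m,m\}$ are $\tO(\Lambda^k/(\lambda\alpha))$. Both are $o(\Lambda^{k-i})$, by $\Lambda=O(\sqrt\lambda)$ and \eqref{eq:exc}.
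\item The remaining terms use only the blocks $\{z\}$, $\{z,z\}$ and $\{z,m\}$. There are $k!/(k-i)!$ ways to choose the blocks $\{z,m\}$. The sum over partitions of the other $k-i$ differentiations into singletons and pairs is $U_{k-i}+o(\Lambda^{k-i})$.
\end{itemize}
These estimates are uniform on $\Omega$, so \eqref{eq:G} yields
\begin{equation}\label{eq:expansion}
\gc^{(i)}(m)=\lambda(a_1\lambda\alpha)^i\Big(\frac{k!\,|f_k|}{(k-i)!}U_{k-i}+o(\Lambda^{k-i})+O(d^{-\iota/6}\Delta^{k-i})\Big).
\end{equation}

Suppose first that the parameters are not exceptional, and let $m_-\le m\le m_+$. If $k$ is odd, then $U_{k-1}$ is an even Gaussian moment, so $U_{k-1}\gtrsim\Lambda^{k-1}$. If $k$ is even, then $\lambda\mu\gtrsim\Lambda$, so $U_{k-1}\ge(\lambda\mu)^{k-1}\gtrsim\Lambda^{k-1}$. By \eqref{eq:Lambda} and \eqref{eq:expansion},
\begin{align*}
\gc'(m)\gtrsim\lambda^{k+1}\ell^{-k}\alpha\Delta^{k-1}\gtrsim\lambda^{k+1}\ell^{-k}\alpha\gamma m .
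\end{align*}
The last step uses $\Delta\ge\delta$ and $\Delta\ge(\alpha+\delta)m$ for $k\ge2$, and $\gamma=O(1)$ for $k=1$. This proves (b) with $\varsigma=1$.

In the exceptional case, $\lambda|\mu|+\sqrt{\lambda\beta}\gtrsim\Lambda$ for $m$ of either sign. Since $k-2$ is even, $U_{k-2}\gtrsim\Lambda^{k-2}$ throughout $[-m_+,m_+]$. Choose $\varsigma$ with $\varsigma\gc'(0)\ge0$, let $m_-\le\varsigma m\le m_+$, and integrate \eqref{eq:expansion} from $0$ to $m$. Along this interval $\Delta$ is at most its value at $m$. On its outer half, $\Lambda$ is at least half its value at $m$. Hence \eqref{eq:Lambda} and \eqref{eq:exc} give
\begin{align*}
\varsigma\gc'(m)\gtrsim\lambda^{k+1}\ell^{-k}\alpha^2\delta^{k-2}|m|\gtrsim\lambda^{k+3/2}\ell^{-k}\alpha\gamma|m|,
\end{align*}
which proves (b).
\end{proof}

\noindent
\textbf{Theorem \ref{thm:main}} (the training time).
\begin{proof}
Let $m_t=\ip{w_t}{w_*}$, and let $\ee_t$ denote expectation given the past. The gradient is $g_t=\xi_tx_t'$, where
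\begin{align*}
x_t'=x_t-\ip{w_t}{x_t}w_t,\qquad \xi_t=2(\sigma(u)-y_t)\sigma'(u)\partial_pu .
\end{align*}
With $v_t=\ip{x_t'}{w_*}=(1-m_t^2)p_m$, we have
\begin{equation}\label{eq:rec}
m_{t+1}=\frac{m_t-\eta_t\xi_tv_t}{\sqrt{1+\eta_t^2|g_t|^2}},\qquad \ee_t[\xi_tv_t]=-2(1-m_t^2)\gc'(m_t).
\end{equation}
On the event $\Omega$ for sample $t$, we have $v_t=O(\ell)$ and $|x_t'|^2\asymp d$.

\emph{Part (i).} Consider the runs with $\sigma=\sgn(f_k)\sigma_\lambda$. After replacing $m_t$ and $v_t$ by $\varsigma m_t$ and $\varsigma v_t$, we may assume that $\varsigma=1$. With probability $1-o(1)$, one of the two starting points has $m_0\ge4m_-$. We follow that run and write $\eta=1/(\alpha\sqrt{Td})$. By Lemma \ref{lem:neuron} and \eqref{eq:logistic},
\begin{align*}
\ee_t[\xi_t^2v_t^2]=\tO(\lambda^4\alpha^2),\qquad \ee_t|g_t|^2=\tO(\lambda^4\alpha^2d).
\end{align*}
Let $\Pi_t=\prod_{s<t}(1+\eta^2|g_s|^2)^{1/2}$. Then $\ee\log\Pi_T=\tO(\lambda^4)$, so $\Pi_T\le1+\lambda$ with probability $1-o(1)$. By \eqref{eq:rec},
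\begin{equation}\label{eq:decomp}
\Pi_tm_t=m_0+D_t+\mathcal M_t,\qquad D_t=-\eta\sum_{s<t}\Pi_s\ee_s[\xi_sv_s].
\end{equation}
When stopped at the first time that $\Pi_t>2$, the process $\mathcal M_t$ is a martingale with variance $\tO(\lambda^4/d)$ at time $T$. By Doob's inequality, $\max_{t\le T}|\mathcal M_t|\le\lambda/\sqrt d$ with probability $1-o(1)$. We work on these events.

Put $Y_t=m_0/2+D_t$, so that $Y_t\le\Pi_tm_t\le2$. Until the overlap first exceeds $m_+$, induction and Lemma \ref{lem:land}(b) show that $D_t$ increases, that $m_t\ge Y_t/2\ge m_-$, and that
\begin{align*}
Y_{t+1}\ge\big(1+\lambda^{k+3}\eta\alpha\gamma\big)Y_t .
\end{align*}
We have $T\eta\alpha\gamma=\sqrt{T/\tau}\ge d^{\iota/2}$. If the overlap never exceeded $m_+$, we would get $Y_T\ge m_-\exp(\frac12\lambda^{k+3}d^{\iota/2})>2$. So it exceeds $m_+$ at some time before $T$.

Suppose that it later falls below $1-2\ell^{-3}$, for the first time at $t_2\le T$. Let $t_1<t_2$ be the last time at which it exceeded $m_+$. The increment of $D$ at time $t_1$ is $\tO(\eta\alpha)=\tO(d^{-1/2})$, and the later increments before $t_2$ are nonnegative. By \eqref{eq:decomp},
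\begin{align*}
m_{t_2}\ge\frac{m_+-\tO(d^{-1/2})}{1+\lambda}>1-2\ell^{-3},
\end{align*}
which is a contradiction. This proves (i).

\emph{Part (ii).} Put $\iota'=\iota/(4k)$, and let $b$ be the point of $[d^{-1/2+\iota'},d^{-\iota'}]$ nearest to $\delta/\alpha$. Since $\delta/\alpha\ge d^{-1/2}$, we have $\alpha b\le d^{\iota'}\delta$ and $1/b\le d^{\iota'}(\alpha+\delta)/\delta$. Lemma \ref{lem:land}(a) gives
\begin{equation}\label{eq:small}
|\gc'(m)|\le\alpha b\gamma\,d^{k\iota'+o(1)}\qquad\text{for }|m|\le3b .
\end{equation}
As $y$ has all moments, there is a level of size $d^{o(1)}$ that $|y|$ exceeds with negligible probability. Let $\Omega_t$ be the event that $\Omega$ holds for sample $t$ and that $|y_t|$ is below this level. Since $T$ is at most polynomial in $d$, all these events hold with probability $1-o(1)$. On $\Omega_t$ we have $|\xi_t|\le\alpha d^{o(1)}$, and \eqref{eq:nondeg} gives $\ee_t[\one_{\Omega_t}\xi_t^2]\ge\alpha^2d^{-o(1)}$.

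Write the update as a rotation:
\begin{equation}\label{eq:rot}
m_{t+1}=m_t\sqrt{1-s_t^2}+s_t\tilde v_t,\qquad s_t=\frac{-\eta_t\xi_t|x_t'|}{\sqrt{1+\eta_t^2|g_t|^2}},\qquad \tilde v_t=\frac{v_t}{|x_t'|}.
\end{equation}
With $h=\alpha\eta_t$, the bounds on $\xi_t$ imply
\begin{equation}\label{eq:s}
\ee_t[\one_{\Omega_t}s_t^2]\ge d^{-o(1)}\min(1,h^2d).
\end{equation}
For $h^2d\le1$ this is direct. For larger $h$ it follows because $s_t^2$ increases with $\eta_t$. Set $\Theta=\ell^2/b$ and
\begin{align*}
Z_t=\one_{\Omega_t}\one_{|m_t|\le3b}\big(\Theta\sgn(m_t)s_t\tilde v_t-s_t^2/4\big).
\end{align*}
We claim that $\ee_te^{Z_t}\le1+1/T$. We may assume that $|m_t|\le3b$. On $\Omega_t$ we have $\Theta|\tilde v_t|\le d^{-\iota'+o(1)}$. The inequality $e^Z\le1+Z+Z^2$, valid for $|Z|\le1$, gives
\begin{align*}
e^{Z_t}\le1+\one_{\Omega_t}\big(\Theta\sgn(m_t)s_t\tilde v_t-s_t^2/10\big).
\end{align*}
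If $h^2d\ge1$, then \eqref{eq:s} shows that the right side has conditional mean at most one. If $h^2d<1$, we use $s_t\tilde v_t=-\eta_t\xi_tv_t\sqrt{1-s_t^2}$. On $\Omega_t$ this gives
\begin{align*}
\Theta|s_t\tilde v_t+\eta_t\xi_tv_t|\le\Theta\eta_t|\xi_tv_t|s_t^2\le s_t^2/20 .
\end{align*}
Combining \eqref{eq:rec}, \eqref{eq:small} and \eqref{eq:s}, and then maximizing over $h$, we obtain
\begin{align*}
\ee_te^{Z_t}\le1+h\gamma d^{k\iota'+o(1)}-h^2d^{1-o(1)}\le1+\frac{d^{\iota/2+o(1)}}\tau\le1+\frac1T .
\end{align*}
This proves the claim. By Markov's inequality and a union bound, with probability at least $1-eT^2e^{-\ell^2}=1-o(1)$,
\begin{equation}\label{eq:nocross}
\sum_{t_1\le t<t_2}Z_t<\ell^2\qquad\text{for all }0\le t_1<t_2\le T .
\end{equation}

Also $|m_0|<b$ with probability $1-o(1)$. On all these events, suppose that $|m_t|$ exceeds $3b$ for the first time at $t_2\le T$. Let $t_1-1$ be the last earlier time at which it was below $b$. Since $|\tilde v_t|<b$, equation \eqref{eq:rot} gives $|m_{t_1}|\le2b$, and it shows that $m_t$ keeps its sign for $t_1\le t\le t_2$. For $t_1\le t<t_2$ it follows that
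\begin{align*}
\Theta(|m_{t+1}|-|m_t|)\le\Theta\sgn(m_t)s_t\tilde v_t-\Theta bs_t^2/2\le Z_t .
\end{align*}
The sum of these $Z_t$ is at least $\Theta b=\ell^2$, contrary to \eqref{eq:nocross}. Hence $\max_{t\le T}|m_t|\le3b\le3d^{-\iota'}$.
\end{proof}

\noindent
\textbf{Corollary \ref{cor:cons}} (consistency for all links).
\begin{proof}
By \eqref{eq:scales}, we have $\min(c,c_*)=d^{-1-o(1)}$ if and only if $\delta=d^{-o(1)}$. If this fails, then $\delta\le d^{-a}$ along a subsequence for some $a>0$. For $y=\He_k(z)$ we then have $\tau\gtrsim d^{1+2a(k-2)}$. Taking $k$ large, (b) follows from Theorem \ref{thm:main}(ii).

Now suppose that $\delta=d^{-o(1)}$. Then $\tau=d^{1+o(1)}$ for every $k$. If $f$ is not constant, Theorem \ref{thm:main}(i) applies with $\iota/2$ in place of $\iota$. With probability $1-o(1)$, one of the eight weights used in the final fit then satisfies $|w-w_*|\le2\ell^{-3/2}$. For a new input, apply \eqref{eq:R} with $c=c_*$. It shows that on $\Omega$,
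\begin{equation}\label{eq:close}
|z_w-z|\le2|\ip{w-w_*}x|=O(\ell^{-1/2}).
\end{equation}

Condition on the training runs, and let $V$ be the linear space in Definition \ref{def:proc}. Its dimension is $O(M^2)$. Put $f^M=\ee[\pi_My\mid x]$. For labels bounded by $M$ and $d$ samples, the bound for truncated linear least squares \cite[Theorem 11.3]{gyorfi} states that
\begin{align*}
\ee\|\hat f-f^M\|_2^2\le CM^2\,\frac{(1+\log d)\dim V}{d}+8\inf_{q\in V}\|q-f^M\|_2^2 .
\end{align*}
The first term tends to zero, and so does $\|f^M-f_\rho\|_2\le\|y-\pi_My\|_2$. It remains to show that the distance from $f_\rho$ to $V$ tends to zero.

This is clear when $f$ is constant. Otherwise, approximate $f$ in Gaussian $L^2$ by a compactly supported Lipschitz function $\varphi$. For large $M$, the piecewise linear interpolant of $\varphi$ on the grid $\mathbb Z/M$, evaluated at $z_w$, belongs to $V$. It is bounded, and by \eqref{eq:close} it differs from $\varphi(z)$ by $o(1)$ on $\Omega$. Since $\|f-\varphi\|_2$ can be made arbitrarily small, the distance tends to zero. Hence $\ec(\hat f)-\ec(f_\rho)=\|\hat f-f_\rho\|_2^2\to0$ in probability.
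\end{proof}

\end{document}
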